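# The Price of Split Invariance in Less Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local methods such as BVR-L-SGD need few communication rounds when the workers' objectives have similar Hessians. They let one picked worker steer the model, so the result depends on how the global objective is split among the workers. Non-local gradient descent has no such dependence. We ask how many rounds are needed when the law of the output must depend on the global objective alone. For $L$-smooth nonconvex objectives on $\mathbb R^d$ with second-order heterogeneity $\zeta$, initial gap $\Delta$ and $\mathcal B$ exact local gradients per round, the answer for squared gradient norm $\varepsilon$ is

$$\widetilde\Theta\left(1+\left(\frac L{\mathcal B}+\min\{L,\sqrt d\,\zeta\}\right)\frac\Delta\varepsilon\right)$$

in every dimension above a polylogarithmic threshold. Split invariance thus replaces $\zeta$ by $\sqrt d\,\zeta$ in the optimal rate. Our algorithm is exactly invariant. Our lower bound holds for all randomized algorithms, even if a constant total variation error is allowed.

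## 1 Introduction

In federated learning, $P$ workers jointly minimize $f=\frac1P\sum_pf_p$, and synchronization is often the main cost. Non-local gradient descent (GD) reaches $\|\nabla f\|^2\le\varepsilon$ in $O(L\Delta/\varepsilon)$ rounds. Murata and Suzuki (2021) showed that BVR-L-SGD does better when the local Hessians differ by at most $\zeta\ll L$. With exact local gradients, its rate is $O((L/\mathcal B+\zeta)\Delta/\varepsilon)$. Patel et al. (2022) proved this rate optimal among zero-respecting algorithms.

A distinctive step of BVR-L-SGD is that it adopts the model of one picked worker at each synchronization. A nonconvex objective can have many stationary points, and that worker's curvature influences which one is reached. Moving data between workers may therefore change the trained model even though $f$ stays the same.

The output of GD is determined by $f$. We call an algorithm *split-invariant* if the law of its output has this property. Such a model can be reproduced in distribution by anyone who holds $f$, and it says nothing about an individual $f_p$ beyond what $f$ says. This leads to our question:

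***How much of the communication advantage of local methods survives if the output must be split-invariant?***

| Result | Rounds, in units of $\Delta/\varepsilon$ | Split invariance |
|---|---|---|
| GD | $L$ | exact |
| BVR-L-SGD (Murata and Suzuki, 2021) | $L/\mathcal B+\zeta$ | no |
| Zero-respecting lower bound (Patel et al., 2022) | $L/\mathcal B+\zeta$ | not required |
| **V-L-GD (Theorem 4.4)** | $L/\mathcal B+\sqrt d\,\zeta$ | exact |
| **Lower bound (Theorem 5.2)** | $L/\mathcal B+\min\{L,\sqrt d\,\zeta\}$ | error $1/20$ allowed |

*Table 1. Communication complexity with exact local gradients. The last row omits logarithmic factors.*

### Main Contributions

**Algorithmic Features.** We propose Verified Local GD (V-L-GD). The picked worker drafts a trajectory with a noisy bias-reduced estimator. All workers then verify the draft in one round. The resulting trajectory has exactly the law of a centralized method run on $f$.

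**Theoretical Features.** We prove that the better of GD and V-L-GD is optimal among split-invariant algorithms, up to logarithmic factors. Local computation helps when $\zeta\ll L/\sqrt d$. When $\zeta\ge L/\sqrt d$, no split-invariant method with a polynomial budget beats GD by more than a polylogarithmic factor. At $\zeta=L/\sqrt d$, BVR-L-SGD can be $\sqrt d$ times faster than GD.

**Other Related Work.** Tovmasyan et al. (2026) obtain the rate of BVR-L-SGD for a variant of SCAFFOLD, again by picking a worker. Mime (Karimireddy et al., 2020) imitates centralized methods without preserving their law. Requiring equal output laws on equivalent inputs is the idea behind private search (Beimel et al., 2006). Ahn et al. (2022) study reproducibility of convex optimization under inexact oracles. We know of no earlier analysis of the round complexity of split invariance.

Our algorithm combines two known tools. Noise proportional to the step length appears in private recursive gradient methods (Arora et al., 2023; Murata and Suzuki, 2023). The verification rule is the block verification of Sun et al. (2025), which refines speculative sampling (Leviathan et al., 2023). De Bortoli et al. (2025) apply speculative sampling to Gaussian transitions.

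Our lower bound borrows the idea of hidden chains from Arjevani and Shamir (2015) and Carmon et al. (2020). Fearnley et al. (2021) encode computations in smooth landscapes by different means. Zhou et al. (2025) give parallel lower bounds in high dimension, and Zhou, Liu and Suzuki (2026) give sequential ones in fixed dimension. These results show that stationary points are hard to find. Ours must apply to instances on which a stationary point can be found quickly.

## 2 Problem Definition and Assumptions

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms and $B(x,r)$ for the closed ball. Also, $[m]=\{1,\dots,m\}$ and $\mathrm{clip}(t)=(t\vee0)\wedge1$. Minima $\wedge$, maxima $\vee$ and inequalities act coordinatewise on vectors.

### 2.1 Problem Setting

A *split* of $f:\mathbb R^d\to\mathbb R$ is a tuple of $P\ge2$ twice continuously differentiable functions with average $f$. In the *identical split*, every $f_p$ equals $f$.

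In one round, each worker $p$ adaptively evaluates $(f_p,\nabla f_p)$ at up to $\mathcal B$ points. The workers then exchange arbitrary messages. Algorithms may be randomized and know all problem parameters. The *communication complexity* is the worst-case expected number of rounds.

An algorithm is *$\varepsilon$-accurate* if $\mathbb E\|\nabla f(x^{\rm out})\|^2\le\varepsilon$ on every admissible split. It is *$\delta$-split-invariant* if its output laws on any two admissible splits of the same $f$ are within total variation distance $\delta$.

### 2.2 Theoretical Assumptions

A split is admissible if it satisfies the following, where $0<\zeta\le2L$.

**Assumption 1 (Heterogeneity).** $\|\nabla^2f_p(x)-\nabla^2f_{p'}(x)\|\le\zeta$ for all $x,p,p'$.

**Assumption 2 (Smoothness).** Every $\nabla f_p$ is $L$-Lipschitz.

**Assumption 3 (Initial gap).** The function $f$ attains its minimum, and $f(0)-\min f\le\Delta$.

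## 3 Approach and Proposed Algorithms

### 3.1 Core Concepts and Approach

**A centralized reference.** Given $x_0$, set $v_0=\nabla f(x_0)$. For $k\in[K]$, let

$$x_k=x_{k-1}-\eta v_{k-1},\qquad v_k=v_{k-1}+\nabla f(x_k)-\nabla f(x_{k-1})+\sigma\|x_k-x_{k-1}\|\xi_k,\tag{1}$$

with independent $\xi_k\sim N(0,I)$. The law of this process depends only on $f$. We take

$$\sigma=5\zeta\sqrt K,\qquad \eta=\frac1{2L}\wedge\frac1{8K\sqrt d\,\zeta}.$$

**Drafting.** Without communicating, worker $p$ can run

$$x_k=x_{k-1}-\eta v_{k-1},\qquad v_k=v_{k-1}+\nabla f_p(x_k)-\nabla f_p(x_{k-1})+\sigma\|x_k-x_{k-1}\|z_k.\tag{2}$$

With $z_k=0$, this is the local routine of BVR-L-SGD. Define

$$b_k=\frac{\nabla(f-f_p)(x_k)-\nabla(f-f_p)(x_{k-1})}{\sigma\|x_k-x_{k-1}\|},$$

with $b_k=0$ if $x_k=x_{k-1}$. This vector is determined by $z_1,\dots,z_{k-1}$. Process (2) has the law of (1) if each $z_k$ is conditionally $N(b_k,I)$.

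**Verification.** The worker does not know $b_k$, so it draws $z_k\sim N(0,I)$. Assumption 1 gives $\sum_k\|b_k\|^2\le1/25$. A whole draft can therefore be accepted with constant probability.

### 3.2 Concrete Algorithm

Let $\phi$ be the standard Gaussian density on $\mathbb R^d$, and let $\phi_k=\phi(\cdot-b_k)$.

> **Algorithm 1: V-L-GD$(K,S)$**
>
> 1. Set $\widetilde x_0=0$ and communicate $\nabla f(0)$.
> 2. For $s\in[S]$, pick any worker $p$ and set $(\widetilde x_s,x_s^{\rm out})=$ Local-Routine$(p,\widetilde x_{s-1})$.
> 3. Return $x_{\hat s}^{\rm out}$ for a uniform $\hat s\in[S]$.

> **Algorithm 2: Local-Routine$(p,x_0)$**
>
> Set $v_0=\nabla f(x_0)$ and $j=0$. While $j<K$, perform the following pass.
>
> 1. Worker $p$ draws fresh $z_{j+1},\dots,z_K\sim N(0,I)$, runs (2) from step $j+1$, and broadcasts the draft.
> 2. All workers communicate their gradients at $x_{j+1},\dots,x_K$. These determine $b_{j+1},\dots,b_K$.
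> 3. Set $a_j=1$. For $j\le k<K$, set
> $$a_{k+1}=1\wedge\frac{a_k\phi_{k+1}(z_{k+1})}{\phi(z_{k+1})},\qquad A_k=\int(a_k\phi_{k+1}-\phi)_+.$$
> 4. Independently mark $K$ with probability $a_K$, and each $j\le k<K$ with probability $A_k/(A_k+1-a_k)$, where $0/0=1$. Let $k_*$ be the largest marked index.
> 5. If $k_*=K$, set $j=K$. Otherwise keep $z_1,\dots,z_{k_*}$ and redraw $z_{k_*+1}$ from the density $(a_{k_*}\phi_{k_*+1}-\phi)_+/A_{k_*}$. Then update $v_{k_*+1}$ and set $j=k_*+1$.
>
> Return $x_K$ and $x_{\hat k}$ for a uniform $\hat k\in\{0,\dots,K-1\}$.

*Remark (Cost).* A pass uses two rounds and at most $K$ queries per worker. The last verification supplies $\nabla f(x_K)$ for the next call. The integrals and the redrawing reduce to one-dimensional Gaussian computations along $b_{k+1}$. A message contains $O(K)$ vectors, against $O(1)$ in BVR-L-SGD. The saving over GD is thus in synchronizations, and we claim none in total message length.

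## 4 Convergence Analysis

Assumptions 1–3 hold throughout. The proofs are in Appendix A.

### 4.1 Analysis of Local-Routine

**Lemma 4.1 (Descent).** Process (1) satisfies
$$\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x_k)\|^2\le\frac2\eta\big(f(x_0)-\mathbb Ef(x_K)\big).$$

**Lemma 4.2 (Exactness).** The final trajectory of Local-Routine has the law of (1).

**Lemma 4.3 (Acceptance).** Local-Routine makes at most two passes in expectation.

### 4.2 Analysis of V-L-GD

**Theorem 4.4.** With $K=\mathcal B$ and $S=\lceil2\Delta/(\eta K\varepsilon)\rceil$, V-L-GD is $\varepsilon$-accurate and $0$-split-invariant. Its communication complexity is at most
$$5+\left(\frac{16L}{\mathcal B}+64\sqrt d\,\zeta\right)\frac\Delta\varepsilon.$$

## 5 Lower Bound

The hard objective contains $m$ chains of secret keys, with $m$ nearly as large as $d$. At any approximate stationary point, a constant fraction of the chains have been followed far. In the $i$-th split, each worker sees only half of the next keys of chain $i$, so that chain advances slowly. A fast algorithm must leave chain $i$ behind, and its output then reveals the split.

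Two obstacles arise. First, altering one chain must change the Hessian by only about $1/\sqrt m$, whereas in a direct sum of chains the change is of order one. We store all current keys in a joint nonlinear code of bounded norm. Each key can be read from the code with bounded sensitivity, while its successor is revealed with amplitude $1/\sqrt m$. Second, long chains must fit in $\widetilde O(m)$ dimensions. We reuse coordinates through a recursive program, driven by a clock variable that can only stop when the program has succeeded.

**Proposition 5.1.** There are absolute constants $C_0,C_1$ with the following property. Let $m\ge1$, let $T$ be a power of two, and let $\lambda\ge C_0+\log_2(mP\mathcal BT)$. In some dimension at most $m\lambda^6$, there is a random smooth $f$, with splits $\mathcal S_1,\dots,\mathcal S_m$ and functions $\pi_1,\dots,\pi_m$ valued in $[0,2T]$, such that:

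- **(a)** The function $f$ attains its minimum and $f(0)-\min f\le T$. Both $f$ and all local objectives are $\lambda^{C_1}$-smooth. Each $\mathcal S_i$ has heterogeneity at most $\lambda^{C_1}/\sqrt m$.
- **(b)** If $\|\nabla f(X)\|\le\lambda^{-16}$, then $\frac1m\sum_i\pi_i(X)\ge T/2$.
- **(c)** For any algorithm run on $\mathcal S_i$, the probability of stopping in fewer than $T/8$ rounds with $\pi_i(x^{\rm out})\ge T/4$ is at most $10^{-3}$. On the identical split, the same holds with $T/(8\mathcal B)$ rounds.

Parts (a) and (b) hold for every realization. The probability in (c) includes the choice of $f$.

**Theorem 5.2.** There is an absolute constant $C$ with the following property. Let $\lambda=C+\log_2(dP\mathcal B(1+L\Delta/\varepsilon))$, and suppose $d\ge\lambda^6$. The communication complexity $R$ of any $\varepsilon$-accurate, $\frac1{20}$-split-invariant algorithm satisfies
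$$1+R\ge\lambda^{-C}\left(\frac L{\mathcal B}+\big(L\wedge\sqrt d\,\zeta\big)\right)\frac\Delta\varepsilon.$$
Without invariance, the same bound holds with $\zeta$ in place of $L\wedge\sqrt d\,\zeta$.

The proofs are in Appendix B. Combining Theorem 5.2 with the upper bounds in Table 1 gives the following.

**Corollary 5.3.** Suppose $d\ge\lambda^6$ and $0\le\delta\le1/20$. Up to factors polynomial in $\lambda$ and an additive constant, the optimal communication complexity is

- $\big(L/\mathcal B+(L\wedge\sqrt d\,\zeta)\big)\Delta/\varepsilon$ for $\delta$-split-invariant algorithms;
- $(L/\mathcal B+\zeta)\Delta/\varepsilon$ for unrestricted algorithms.

## 6 Conclusion and Future Work

Split invariance multiplies the effective heterogeneity by $\sqrt d$, until the rate of GD is reached. In high dimension, some dependence on the split is therefore necessary for the speed of BVR-L-SGD.

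We did not optimize the logarithmic factors, and we treated only exact gradients. The lower bound also applies when each message contains $O(1)$ vectors. Whether it is attained under that restriction remains open.

## A Analysis of V-L-GD

### Proof of Lemma 4.1

Smoothness gives
$$f(x_{k+1})\le f(x_k)-\frac\eta2\|\nabla f(x_k)\|^2-\frac\eta2(1-\eta L)\|v_k\|^2+\frac\eta2\|v_k-\nabla f(x_k)\|^2.$$
By (1), $v_k-\nabla f(x_k)$ is a martingale with second moment $d\sigma^2\eta^2\sum_{l<k}\mathbb E\|v_l\|^2$. Sum over $k<K$ and use $Kd\sigma^2\eta^2\le25/64\le1-\eta L$. ∎

### Proof of Lemma 4.2

We give the argument of Sun et al. (2025) for densities. Consider a pass starting at $j$. We claim that $\Pr(k_*\ge k\mid z_{\le k})=a_k$ for $j\le k\le K$.

This holds for $k=K$. If it holds for $k+1$, then
$$\Pr(k_*>k\mid z_{\le k})=\int\phi\wedge a_k\phi_{k+1}=a_k-A_k.$$
The marking rule then gives $\Pr(k_*=k\mid z_{\le k})=A_k$, which proves the claim.

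We now show, by backward induction on $j$, that for $k\ge j$ the final $z_{k+1}$ has density $\phi_{k+1}$ given the final $z_{\le k}$. On $\{k_*\ge k\}$, its conditional density is
$$\frac{(\phi\wedge a_k\phi_{k+1})+(a_k\phi_{k+1}-\phi)_+}{a_k}=\phi_{k+1}.$$
On $\{k_*<k\}$, it is generated by later passes, and the induction hypothesis applies. ∎

### Proof of Lemma 4.3

In a pass starting at $j$, put
$$Z_k=\sum_{l=j+1}^k\langle b_l,z_l\rangle,\qquad Y_k=Z_k-\frac12\sum_{l=j+1}^k\|b_l\|^2.$$
Then $a_K=\exp(Y_K-\max_{j\le k\le K}Y_k)$. The martingale $Z$ has $\mathbb EZ_K^2\le1/25$, so Doob's inequality gives $\mathbb E\max_kY_k\le2/5$. Hence $\mathbb Ea_K\ge1-\frac1{50}-\frac25>\frac12$. Each pass is therefore the last with conditional probability above $1/2$. ∎

### Proof of Theorem 4.4

Lemma 4.2 gives invariance. Summing Lemma 4.1 over the $S$ calls gives $\mathbb E\|\nabla f(x^{\rm out})\|^2\le2\Delta/(\eta KS)\le\varepsilon$. By Lemma 4.3, the expected number of rounds is at most $1+4S$. ∎

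## B Analysis of the Lower Bound

All implicit constants are absolute, and $\lambda$ exceeds a sufficiently large absolute constant. Set
$$r=10^{-4},\qquad\kappa=\lambda^{-3},\qquad\gamma=\lambda^{-4},\qquad\iota=\lambda^{-11},\qquad T=2^J.$$

### B.1 Two Geometric Tools

**Lemma B.1 (Smoothing).** On any Euclidean space, there is an operator $g\mapsto\widetilde g$ from bounded $\lambda^5$-Lipschitz functions to smooth functions with these properties:

1. It fixes constants and commutes with translations and with adding constants.
2. If $g\le g'$ on $B(x,\iota)$, then $\widetilde g(x)\le\widetilde{g'}(x)$.
3. $|\widetilde g-g|\le\lambda^{-6}$, $\|\nabla\widetilde g\|\le\lambda^5$ and $\|\nabla^2\widetilde g\|=O(\lambda^{16})$.

*Proof.* Lasry and Lions (1986) show that, for bounded uniformly continuous $g$ on a Hilbert space,
$$g^\circ(x)=\sup_y\inf_z\left\{g(z)+\frac{\|z-y\|^2}{2t}-\frac{\|y-x\|^2}t\right\}$$
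has a $(2/t)$-Lipschitz gradient. Take $t=\iota/(6\lambda^5)$. Both operations preserve the Lipschitz bound, and they can be restricted to $\|z-y\|\le\iota/3$ and $\|y-x\|\le\iota/6$. Convolve $g^\circ$ with a smooth probability density supported in $B(0,\iota/2)$. The properties follow. ∎

**Lemma B.2 (Encoding).** For $n\ge1$ and $\rho\ge2$, there are $N=O(n\log\rho)$ and a $\frac12$-Lipschitz map $E$ from $\mathbb R^n$ into the unit ball of $\mathbb R^N$ with the following property. On the open $20r$-neighborhood of $\mathcal M=E(B(0,\rho))$, there is a locally $8$-Lipschitz map $D$ such that
$$\|a\|\le\rho,\quad\|x-E(a)\|<20r\quad\Longrightarrow\quad\|D(x)-a\|\le1.$$

*Proof.* We use two classical results. By Johnson and Lindenstrauss (1984), any $k$ points of a Hilbert space embed in dimension $O(\log k)$ with distortion $2$. By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends with the same constant.

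Let $\mathcal H$ be the reproducing kernel Hilbert space with features $\Phi(a)=e^{-\|a-\cdot\|^2/2}$. Then $\|\Phi(a)-\Phi(b)\|\le\sqrt2\wedge\|a-b\|$. For $g\in\mathcal H$, the reproducing property gives $|g|,\|\nabla g\|\le\|g\|_{\mathcal H}$ and $\|\nabla^2g\|\le\sqrt3\|g\|_{\mathcal H}$.

On an $r$-net of $B(0,\rho)$ of size at most $(3\rho/r)^n$, choose $E$ with
$$\tfrac14\|\Phi(a)-\Phi(b)\|\le\|E(a)-E(b)\|\le\tfrac12\|\Phi(a)-\Phi(b)\|.$$
Translate its image into the unit ball, extend it to $\mathbb R^n$, and project onto that ball. Also extend $E(a)\mapsto\Phi(a)$ from the image of the net to a $4$-Lipschitz map $U:\mathbb R^N\to\mathcal H$.

For $x$ and $a$ as in the statement, $\|U(x)-\Phi(a)\|\le83r<0.01$. The function $U(x)$ is thus at least $0.99$ at $a$, and below $0.9$ at distance at least $1/2$ from $a$. On $B(a,1/2)$, its Hessian is at most $(-\frac34e^{-1/8}+0.02)I\preceq-\frac12I$.

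It therefore has a unique global maximizer $D(x)$, which lies in the interior of that ball. For $x'$ near $x$, strong concavity gives $\|D(x)-D(x')\|\le2\|U(x)-U(x')\|\le8\|x-x'\|$. ∎

To each encoding we attach the cutoff $\nu(x)=\mathrm{clip}(5-\mathrm{dist}(x,\mathcal M)/r)$. If $F$ is $1$-Lipschitz and $\|F\|\le1$, then $\nu\cdot(F\circ D)$, extended by zero, is globally $O(1)$-Lipschitz.

### B.2 Construction

**Keys.** Let $\ell=\lceil4\lambda\rceil$ and $n=6\ell m$. Draw independent uniform keys $u_{i,t}\in\{\pm1\}^{2\ell}$ for $i\in[m]$ and $t\in[2T]$. Each key has two halves of length $\ell$.

A vector $a\in\mathbb R^n$ has $m$ blocks. Block $i$ consists of three slots $a_{i,0},a_{i,1},a_{i,2}\in\mathbb R^{2\ell}$. For $a\in\mathbb R^n$ and $\tau\in[0,2T]^m$, define
$$\hat\tau_i(a)=\max_{t\in[2T]}t\cdot\mathrm{clip}\big(2-4\|a_{i,t\bmod3}-u_{i,t}\|_\infty\big),$$
$$\Gamma(\tau)_{i,k}=\sum_{t\equiv k\ (\mathrm{mod}\ 3)}\beta(\tau_i-t)u_{i,t},\qquad\beta(s)=\mathrm{clip}\Big(\frac{s+1}\gamma\Big)\wedge\mathrm{clip}(2-s).$$
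Thus $\hat\tau$ reads progress from keys, and $\Gamma$ writes the keys for a given progress.

Each sum has at most one nonzero term and involves only keys with $t<\tau_i+1$. The key $t=\lceil\tau_i-\gamma\rceil$, if $t\ge1$, has coefficient one. Hence
$$\|a_i-\Gamma(\tau)_i\|_\infty\le\tfrac14\quad\Longrightarrow\quad\hat\tau_i(a)\ge\tau_i-\gamma.\tag{3}$$

**Codes and hints.** Put $M=8T/\gamma$, and take $(E,D,\nu)$ for dimension $n$ and radius $M\sqrt n$. Define
$$\mathrm{code}(\tau)=E(M\Gamma(\tau)),\qquad\tau(x)=\nu(x)\hat\tau(D(x)/M),\qquad\mu(x)=\frac1m\sum_i\tau_i(x),$$
$$H(x)=\frac{\nu(x)}{\sqrt n}\,\Gamma\big((\hat\tau(D(x)/M)+2)\wedge2T\big).$$
We have $\mu(x)=0$ for $\|x\|\ge2$. By (3),
$$\|x-\mathrm{code}(\tau^0)\|\le4r\quad\Longrightarrow\quad\tau(x)\ge\tau^0-\gamma.\tag{4}$$

The *hint* $H$ reveals the next keys. By the choice of $M$, each coordinate of $\sqrt nH$ is $O(1)$-Lipschitz and lies in $[-1,1]$. Smoothing these coordinates defines $\sqrt n\widetilde H$. Then $\|\widetilde H\|\le1$ and $\|\widetilde H-H\|\le\gamma$.

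**Assignments.** A *register* is a vector of variables. We build a sequence of *moves*, each of which edits a list of penalty terms on the registers. Every move has a level $j\in\{0,\dots,J\}$.

The assignment $x\leftarrow A(z)$ at level $j$ adds the term $2^j\widetilde\varphi$, where
$$\varphi=r^{-1}\big(5\wedge\|x-A(z)\|\big).$$
We call $\|x-A(z)\|$ its *residual*. Every map $A$ below is $O(1/\gamma)$-Lipschitz and has norm at most one, so Lemma B.1 applies.

There is one special assignment, $y\leftarrow\widetilde H(c)$, at level $0$. It adds the already smooth term
$$\varphi_H=\lambda^2\big(\chi(y)\|y-\widetilde H(c)\|^2+1-\chi(y)\big).$$
Here $\chi$ is a fixed smooth radial cutoff with values in $[0,1]$, equal to $1$ for $\|y\|\le3$ and to $0$ for $\|y\|\ge4$.

**Amplified assignments.** Let $z$ consist of one or two registers. Let $\Psi$ be a $2^{O(\lambda)}$-Lipschitz map into a unit ball, with a Lipschitz bound independent of the keys. Let $\bar z$ be obtained by projecting each register onto $B(0,2)$.

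Put $M_k=2^{k+1}/\gamma$. Choose $q=O(\lambda)$ so that $M_q$ exceeds $4\sqrt n$, $1/r$ and that Lipschitz bound. Take an encoding $(E',D',\nu')$ for the dimension of $z$ and radius $4M_q$. We write $x\Leftarrow\Psi(z)$ for the following assignments, which use their own work registers:
$$w_0\leftarrow E'(M_0\bar z),\qquad w_k\leftarrow\nu'(w_{k-1})E'(2D'(w_{k-1}))\quad(k\in[q]),$$
$$x\leftarrow\nu'(w_q)\Psi(D'(w_q)/M_q).$$

Suppose all their residuals are at most $r$. By induction, $\nu'(w_k)=1$ and $\|D'(w_k)-M_k\bar z\|\le2^{k+1}-1$. All encoded points stay in $B(0,4M_q)$ because $\|\bar z\|<3$. Consequently,
$$\|x-\Psi(z^\sharp)\|\le r\quad\text{for some }z^\sharp\text{ with }\|z^\sharp-\bar z\|\le\gamma.\tag{5}$$
For an input register $c$ in the code space, this implies
$$\mu(c^\sharp)\ge\min_{B(c,r)}\mu.\tag{6}$$
Indeed, either $\bar c=c$ or the right side is zero.

**Deficits.** Let $\underline\mu(x)=\min_{B(x,2r)}\mu$, and define
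$$V_j(z,x)=2^j\wedge\Big[\big((\underline\mu(z)+2^j)\wedge T\big)-\underline\mu(x)\Big]_+,$$
$$W_j(z,x)=\min_{z',x'}\Big\{V_j(z',x')+\frac{2^j}r\|(z,x)-(z',x')\|\Big\}.$$
These measure how far $x$ falls short of being $2^j$ steps ahead of $z$. We have $0\le W_j\le V_j$, and the minimum is attained within distance $r$. The function $W_j/2^j$ is $(1/r)$-Lipschitz. Smoothing it defines $\widetilde W_j/2^j$.

**The program.** For $j\ge1$, the procedure $\mathrm{Run}_j(z\to x)$ is:

1. $c_0\Leftarrow\mathrm{code}(\tau(z))$.
2. $\mathrm{Run}_{j-1}(c_0\to e_0)$.
3. $c_1\Leftarrow\mathrm{code}(\tau(c_0)\vee\tau(e_0))$.
4. $\mathrm{Run}_{j-1}(c_1\to e_1)$.
5. $x\Leftarrow\mathrm{code}(\tau(c_1)\vee\tau(e_1))$.
6. In one move, replace all remaining terms created during this call by $\widetilde W_j(z,x)$.

The procedure $\mathrm{Run}_0(z\to x)$ is:

1. $c_0\Leftarrow\mathrm{code}(\tau(z))$.
2. $y\leftarrow\widetilde H(c_0)$.
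3. $x\Leftarrow\mathrm{code}(\tau(c_0)\vee\hat\tau(\sqrt n\,y))$.
4. In one move, replace all terms created during this call by $\widetilde W_0(z,x)$.

The moves and private registers of $\mathrm{Run}_j$, excluding those of its subcalls, have level $j$. All calls at one level reuse the same private registers. The whole program is $\mathrm{Run}_J(z^{\rm in}\to x^{\rm fin})$, whose two arguments are registers of level $J+1$.

When $\mathrm{Run}_j(z\to x)$ starts, no listed term involves $x$ or a register of level at most $j$. This follows by induction from the replacement moves. In particular, **no listed term involves a register just before it is assigned.**

There are $O(\lambda^2)$ registers, each of dimension $O(m\lambda^3)$. There are $O(\lambda^2)$ distinct terms and $O(\lambda T/2^j)$ moves of level $j$.

**The objective.** Let $G_l$ be the sum of the listed terms after move $l$, with $G_0=0$. Append a *reset* move of level $J$.

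Give each move of level $j$ the cost $\kappa(2^j+2^{j/2})$, and let $Q_l$ be the total cost of the first $l$ moves. The cost of all moves, including the reset, is
$$Q_*=O(\kappa\lambda^2T)=O(T/\lambda).$$
The reset replaces the sole remaining term $\widetilde W_J$ by the constant $Q_*$.

The variable $X$ consists of a clock $s\in\mathbb R$ and the registers. A register $x$ of level $j$ is stored in $X$ as $2^{j/2}x$. Fix a smooth nondecreasing $\psi$ that vanishes on $[0,2]$ and has slope one on $[3,\infty)$. Let
$$\mathrm{Conf}=\lambda^6\sum_{\text{registers }x}2^{\mathrm{level}(x)}\psi(\|x\|).$$

Fix smooth nondecreasing maps $\theta_1,\theta_2:[0,1]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. We require that $\theta_1'$ vanish outside $[1/3,2/3]$ and that $\theta_2'\ge1$ on this interval. Since $\theta_1$ is nonnegative with bounded second derivative, $\theta_1'=O(\sqrt{\theta_1})$.

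Starting at $s=0$, give the moves consecutive clock intervals, of length $2^{j/2}$ at level $j$. At relative position $u\in[0,1]$ in move $l$, of level $j$, set
$$f=\mathrm{Conf}+G_{l-1}+\theta_1(u)(G_l-G_{l-1})-Q_{l-1}-\kappa\big(2^j\theta_2(u)+2^{j/2}u\big).\tag{7}$$
The values agree at the junctions, and $\partial_sf=-\kappa$ near each junction. At both ends of the whole interval, $f=\mathrm{Conf}$. Thus $f$ extends smoothly and periodically in $s$. Put $\pi_i(X)=\tau_i(x^{\rm fin})$.

**The splits.** The term $\varphi_H$ always uses the same level-$0$ registers $c_0,y$. It enters (7) with a coefficient $\alpha(s)\in[0,1]$ whose first two derivatives are $O(1)$.

For $h\in\{1,2\}$, let the subscript $(i,h)$ select half $h$ of all three slots of block $i$. Define
$$F_{i,h}=\lambda^2\alpha(s)\chi(y)\Big(\|\widetilde H_{(i,h)}(c_0)\|^2-2\langle\widetilde H_{(i,h)}(c_0),y_{(i,h)}\rangle\Big).$$
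Divide the workers into two groups of sizes $P_1,P_2\ge P/3$. In $\mathcal S_i$, every worker of group $h$ receives
$$f-F_{i,1}-F_{i,2}+\frac P{P_h}F_{i,h}.\tag{8}$$
These functions average to $f$. Expanding the square in $\varphi_H$ shows that (8) contains no coordinate of $\widetilde H_{(i,3-h)}$.

### B.3 Proof of Proposition 5.1(a)

The dimension is $O(m\lambda^5)\le m\lambda^6$. All terms are nonnegative, so $f\ge-Q_*\ge-T$, while $f(0)=0$. The minimum is attained because $f$ is periodic in $s$ and coercive in the registers.

A term of level $j$ involves only registers of levels $j$ and $j+1$. As a function of $X$, its value, gradient and Hessian are bounded by $2^j\lambda^{O(1)}$, $2^{j/2}\lambda^{O(1)}$ and $\lambda^{O(1)}$, respectively. A move of level $j$ changes only terms of level at most $j$, and its clock interval has length $2^{j/2}$. Hence $\|\nabla^2f\|\le\lambda^{O(1)}$.

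The map $\widetilde H_{(i,h)}$ has $n/(2m)$ coordinates. Each has value, gradient and Hessian bounded by $\lambda^{O(1)}/\sqrt n$. The map and its first two derivatives in unit directions therefore have norm at most $\lambda^{O(1)}/\sqrt m$. Since $\|y\|\le4$ on the support of $\chi$,
$$\|\nabla^2F_{i,h}\|\le\lambda^{O(1)}/\sqrt m.$$
The remaining claims follow from (8). ∎

### B.4 Proof of Proposition 5.1(b)

**Lemma B.3.** At the replacement move of $\mathrm{Run}_j$, we have $G_l-G_{l-1}\le5\gamma2^j$ for all register values.

*Proof.* Let $\Sigma$ be the sum of the removed terms before smoothing, with $\varphi_H$ left as defined. The total smoothing error is $O(2^j\lambda^{-5})\le\gamma2^j$. It thus suffices to prove $V_j(z,x)\le\Sigma+4\gamma$.

If an ordinary assignment among these terms has residual above $r$, then $\Sigma\ge2^j\ge V_j$. Assume therefore that all such residuals are at most $r$, so that (5) and (6) apply.

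Say that a register $c$ *holds* $a$ if $\mu\ge a$ on $B(c,3r)$. By (4), a register within $r$ of $\mathrm{code}(\tau^0)$ holds $\mathrm{avg}(\tau^0)-\gamma$. Put $a_0=\underline\mu(z)$. Step 1 places $c_0$ within $r$ of some $\mathrm{code}(\tau^0)$ with $\mathrm{avg}(\tau^0)\ge a_0$.

*Case $j\ge1$.* Suppose $c_k$ holds $a$, and put $\omega_k=W_{j-1}(c_k,e_k)$. There is a pair $(c',e')$ within $r$ of $(c_k,e_k)$ with $V_{j-1}(c',e')\le\omega_k$. Since $\underline\mu(c')\ge a$, the definition of $V_{j-1}$ gives
$$a\vee\underline\mu(e')\ge\big((a+2^{j-1})\wedge T\big)-\omega_k.$$
By (6), the vector encoded in the next step has average at least $a\vee\underline\mu(e')$. Applying this for $k=0$ and $k=1$ shows that $x$ holds
$$\big((a_0+2^j)\wedge T\big)-\omega_0-\omega_1-3\gamma.$$
Hence $V_j\le\Sigma+3\gamma$.

*Case $j=0$.* If $\|y\|>2$, then $\varphi_H\ge1\ge V_0$. Otherwise, the input $y^\sharp$ of step 3 satisfies
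$$\|y^\sharp-H(c_0)\|\le\sqrt{\varphi_H}/\lambda+2\gamma.$$
Call a block *bad* if $\sqrt n\,y^\sharp$ and $\sqrt nH(c_0)$ differ there by more than $1/4$ in some coordinate. The fraction of bad blocks is at most
$$96\ell\,(2\varphi_H/\lambda^2+8\gamma^2)\le(\varphi_H+\gamma)/2.$$

Put $\tau^+=(\tau^0+2)\wedge2T$. On a good block, (3) and (4) give $\hat\tau_i(\sqrt n\,y^\sharp)\ge\tau_i^+-2\gamma$. On every block, $\tau_i(c_0^\sharp)\ge\tau_i^+-2-\gamma$. So $x$ holds $\mathrm{avg}(\tau^+)-\varphi_H-4\gamma$.

Finally, $\tau_i^+\ge\tau_i^0+2-\tau_i^0/T$, which implies $\mathrm{avg}(\tau^+)\ge(a_0+1)\wedge T$. Hence $V_0\le\varphi_H+4\gamma$. ∎

Now suppose $\|\nabla f(X)\|\le\lambda^{-16}$, with the clock in move $l$ of level $j$. From (7),
$$\partial_sf=2^{-j/2}\big(\theta_1'(u)(G_l-G_{l-1})-\kappa2^j\theta_2'(u)\big)-\kappa.$$
The expression in parentheses must be positive. This forces $u\in[1/3,2/3]$ and
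$$\theta_1'(u)(G_l-G_{l-1})>\kappa2^j.\tag{9}$$
Since $\gamma=\kappa/\lambda$, Lemma B.3 rules out a replacement move.

Suppose the move is an assignment to $x$ that adds $2^jg$. Since $\theta_1'=O(\sqrt{\theta_1})$ and $g=O(\lambda^2)$, inequality (9) gives
$$g\ge\gamma,\qquad\theta_1(u)=\Omega(\lambda^{-10}).$$
Only the new term and $\mathrm{Conf}$ depend on $x$. If $\|x\|\ge3$, the gradient of $\mathrm{Conf}$ dominates and $\|\nabla f\|\ge1$, a contradiction.

If $\|x\|<3$, let $v$ be the unit vector from the assignment's target to $x$. The derivative of $\mathrm{Conf}$ along $v$ is nonnegative, because the target has norm at most one. The derivative of $g$ along $v$ is at least $\gamma$:

- For the hint, it equals $2\lambda\sqrt g\ge\gamma$.
- For an ordinary assignment, the residual lies in $[r\gamma/2,4]$. Within distance $2\iota$, the residual vector changes by $O(\iota/\gamma)=o(\gamma)$. The unsmoothed term thus has slope at least one along $v$ throughout that ball. Properties 1 and 2 of Lemma B.1 transfer this slope to $g$.

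The register $x$ has level $j$ or $j+1$. Hence $\|\nabla f\|\ge\theta_1(u)\gamma/2=\Omega(\lambda^{-14})$, again a contradiction.

The move is therefore the reset, and (9) gives $\widetilde W_J<Q_*$. Since $2^J=T$, the definitions imply $W_J\ge T-\mu(x^{\rm fin})$. Thus
$$\mu(x^{\rm fin})\ge T-Q_*-T\lambda^{-6}\ge T/2.\qquad∎$$

### B.5 Proof of Proposition 5.1(c)

**A query tests few keys.** Fix a query. Restrict each unsmoothed term, and $H$, to the radius-$r$ ball around its queried register values. We claim that these restrictions evaluate $\hat\tau$ only on $O(\lambda^2)$ balls of radius $1/4$, with centers determined by the query alone.

All encodings are independent of the keys. On any ball of radius $4r$, either $\nu$ vanishes identically or the ball lies within $13r$ of some $E(a)\in\mathcal M$. In the second case, $D/M$ stays in $B(a/M,1/M)$. This proves the claim for $H$. It also covers $W_j$, whose restriction uses $\mu$ only within $4r$ of its arguments.

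The only other key-dependent terms are the last steps of amplified assignments. There, either $\nu'$ vanishes identically or the argument of $\Psi$ stays within $1/M_q$ of a point determined by the query. Since $1/M_q\le r\wedge1/(4\sqrt n)$, the claim follows.

Say that the query *guesses* $u_{i,t}$ if this key equals the sign vector of the corresponding slot of one of these centers. A key that is not guessed contributes zero to $\hat\tau_i$ on all these balls.

**A censored run.** Fix $i$, the algorithm's random bits and the keys of the other chains. In round $t$, answer queries using the same construction, but restrict the maximum defining $\hat\tau_i$ to indices at most $2t-2$. An empty maximum is zero.

By the claim and property 2 of Lemma B.1, a censored answer equals the true answer unless the query guesses a key of chain $i$ with index above $2t-2$.

In the censored construction, $\hat\tau_i\le2t-2$. Keys of chain $i$ with larger index therefore enter only through the hint, which can contain keys $2t-1$ and $2t$. By (8), group $h$ sees only half $h$ of these two keys.

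By induction, the information available before round $t$ depends on chain $i$ only through its first $2t-2$ keys. Every query of group $h$ in round $t$ is thus independent of half $3-h$ of all later keys. It guesses one of them with probability $O(\lambda^2T2^{-\ell})$.

An output produced in fewer than $T/8$ censored rounds is independent of the keys of index at least $T/4$. It can have $\pi_i\ge T/4$ only by guessing one of them. A union bound over the queries and the output bounds the probability in (c) by
$$O(P\mathcal BT^2\lambda^22^{-\ell})\le10^{-3}.$$

For the identical split, divide each round into $\mathcal B$ subrounds with one query per worker, and censor by subround. A query in subround $t$ depends only on earlier answers, and hence only on the first $2t-2$ keys of chain $i$. The same union bound applies. ∎

### B.6 Proof of Theorem 5.2

Let $m=\lfloor d/\lambda^6\rfloor$ and $L_*=L\wedge\sqrt m\,\zeta$. Choose $a,b>0$ with
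$$a=\frac{2\varepsilon\lambda^{32+C_1}}{L_*},\qquad\frac a{b^2}=L_*\lambda^{-C_1}.$$
We show that $1+R\ge\Delta/(1400a)$. This is immediate if $\Delta<a$. Otherwise, let $T$ be the largest power of two not exceeding $\Delta/a$. Then $T\le L\Delta/\varepsilon$, so Proposition 5.1 applies.

Replace each objective $g$ by $a\,g(\cdot/b)$ and each $\pi_i$ by $\pi_i(\cdot/b)$. Pad the dimension with unused coordinates. By part (a), the identical split and all the $\mathcal S_i$ are admissible. The threshold in part (b) becomes $\|\nabla f\|^2\le2\varepsilon$.

Let $\mathcal E_i$ be the event $\pi_i(x^{\rm out})\ge T/4$. On the identical split, accuracy and Markov's inequality give $\frac1m\sum_i\pi_i(x^{\rm out})\ge T/2$ with probability at least $1/2$. Since $\pi_i\le2T$, at least $m/8$ of the events then occur. So, for every choice of keys,
$$\frac1m\sum_i\Pr\nolimits_{\rm identical}(\mathcal E_i)\ge\frac1{16}.$$

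By part (c) and Markov's inequality, $\Pr_{\mathcal S_i}(\mathcal E_i)\le8R/T+10^{-3}$ on average over the keys. Apply invariance for each fixed choice of keys and then average. This gives
$$\frac1{16}\le\frac1{20}+\frac{8R}T+10^{-3},$$
so $R\ge T/700$. Since $m\ge d/(2\lambda^6)$, this proves the term $L\wedge\sqrt d\,\zeta$.

For the other terms, take $m=1$. Accuracy alone then gives $\Pr(\mathcal E_1)\ge1/2$ on any admissible split.

- With $L_*=L\wedge\zeta\ge\zeta/2$ and the split $\mathcal S_1$, part (c) gives $R=\Omega(T)$. This proves the term $\zeta$.
- With $L_*=L$ and the identical split, part (c) gives $R=\Omega(T/\mathcal B)$. This proves the term $L/\mathcal B$.

Neither of these two arguments uses invariance. Taking the largest applicable bound and choosing $C$ large enough completes the proof. ∎
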